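# Optimal remapping against transitions between spatial attractors in sparse place-cell networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** How high can the energy barrier between spatial maps be made in the place-cell network of Monasson and Rosay, if the Hebbian rule is kept and only the remapping is changed? We study this question for a fixed number $L$ of one-dimensional maps, with activity $f\to0$ and coupling range $w\ll f$. Random remapping gives a barrier $o(wf)$ per neuron. Three optima are determined to leading order. (1) If bumps of different maps share a vanishing fraction of their neurons, the barrier is at most $(L+1)wf/16$ for odd $L\ge3$. This value is reached whenever a Hadamard matrix of order $L+1$ exists. (2) If the place fields of random maps may only be moved by $\epsilon\le f$, with $f^{-r}\ll\epsilon/w\ll f^{-r-1}$ for an integer $r$ and $L$ large enough, the best barrier is $rwf/4$. (3) If the moves must also preserve translation invariance, this optimum is multiplied by $2-\sqrt2$.

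---

In 1987 R.U. Muller and J.L. Kubie reported that hippocampal place fields are rearranged when the environment of a rat is changed [1]. Attractor models usually describe this remapping by independent random permutations of the neurons [2,3]. The maps that are not being retrieved then act as noise on the one that is. Motivated by recordings in which the activity flickers between two maps [4], Monasson and Rosay used the replica method to find the transition states and barriers between random maps [5,6]. In this paper we ask how far those barriers can be raised by a better choice of the permutations. For sparse activity and narrow couplings the gain is unbounded, and we obtain matching upper and lower bounds. Complete proofs are given in the Supplemental Material.

We use the one-dimensional model of [5]. Each of $L\ge2$ maps places the $N$ binary neurons on the $N$ equally spaced sites of a ring of length 1. Neuron $i$ has position $X_i^\ell$ in map $\ell$. Two neurons are *neighbors* in a map if their distance there is at most $w/2$. Exactly $fN$ neurons are active, and the energy is

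$$E[\sigma]=-\frac1N\sum_{\ell=1}^L\sum_{i<j}\mathbf 1\{|X_i^\ell-X_j^\ell|\le w/2\}\,\sigma_i\sigma_j .\tag{1}$$

We cut each ring into $1/f$ equal arcs, called *tiles*. A *bump* is a configuration whose active neurons fill one tile of one map. A *path* is a sequence of exchanges of an active neuron with a silent one. The barrier per neuron is

$$\Delta=\frac1N\,\min_{a,a'}\ \min_{\text{paths }a\to a'}\ \max_{\sigma\in\text{path}}\big(E[\sigma]-E[a]\big),\tag{2}$$

where $a,a'$ run over bumps of different maps. Throughout, $L$ is fixed and $N\to\infty$ first. Then $f\to0$ with $w\ll f$, where $\ll$ means that the ratio tends to zero. To avoid rounding we take $1/f$ to be a power of two dividing $N$.

Earlier work has addressed other aspects of such networks. Metastable transition times are known rigorously for generalized Hopfield models with finitely many random patterns [7]. Romani and Tsodyks described the attractors produced by correlated maps [8]. For given maps, the couplings have been optimized to improve capacity and resolution [9], or to reduce the drift of the bump [10]. Here the learning rule and the total synaptic weight of each neuron are fixed, and the maps are the unknowns. We know of no previous bound on the best value of (2).

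Random maps do poorly when $w\ll f$. The bump is much wider than the range of the couplings that hold it together. It can therefore be taken apart slice by slice in one map and rebuilt in another, and

$$\Delta_{\rm random}\le\tfrac18\,w\,(f^2+w)=o(wf).\tag{3}$$

We call a family of maps *decorrelated* if any two bumps of different maps share $o(fN)$ neurons. Our first result covers all such families.

**Result 1.** *Decorrelated maps satisfy*

$$\Delta\le\Big(\frac{\lfloor L^2/4\rfloor}{L-1}+o(1)\Big)\frac{wf}4 .\tag{4}$$

*If a Hadamard matrix of order $L+1$ exists, for instance if $L=3,7,11,15$, there are decorrelated maps that reach this bound:*

$$\Delta=\big(L+1+o(1)\big)\frac{wf}{16}.\tag{5}$$

*For every large $L$ there are decorrelated maps with $\Delta\ge\big(L-O(\sqrt{L\ln L})\big)wf/16$.*

Thus the optimal barrier grows in proportion to the number of stored maps. Already with three maps it exceeds (3) by the diverging factor $2/(f+w/f)$.

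When the couplings are very narrow, such gains are available close to random maps. An *$\epsilon$-deformation* of a family of maps is another family in which no position $X_i^\ell$ has moved by more than $\epsilon$.

**Result 2.** *Fix an integer $r\ge0$, and let*

$$\epsilon\le f,\qquad \epsilon f^{\,r+1}\ll w\ll\epsilon f^{\,r}.\tag{6}$$

*Let $L\ge8(r+1)^2$; for $r\le1$, $L\ge3$ is enough. With probability tending to one, the largest barrier among the $\epsilon$-deformations of independent random maps is*

$$\Delta=\big(r+o(1)\big)\frac{wf}4 .\tag{7}$$

The optimum is a staircase. Moves much shorter than $w/f$ have no effect at the scale $wf$, and each further factor $1/f$ in their range adds $wf/4$. Our optimal deformations change only a vanishing fraction of the neurons in each bump.

The networks with which we reach (5) and (7) pin the bump to the tiles, so their attractors are no longer continuous. We call a family of maps *homogeneous* if the energy of a block of at most $fN$ consecutive active neurons depends only on its length, up to $o(wfN)$, uniformly over maps and positions. A bump then slides around its ring at a cost $o(wf)$ per neuron. Random maps are homogeneous.

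**Result 3.** *Under the assumptions of Result 2, the largest barrier among the homogeneous $\epsilon$-deformations is*

$$\Delta=\big((2-\sqrt2)\,r+o(1)\big)\frac{wf}4 .\tag{8}$$

The upper bounds in (7) and (8) hold for every fixed $L$.

The mechanism is as follows. A bump depends on the order of the neurons at the scale $f$, whereas the couplings depend on their order at the scale $w$. We cut map $\ell$ into bins much shorter than $f$, and sort the neurons of each bin by the tiles they occupy in $r$ other maps. The bumps of map $\ell$ are unchanged. Its synapses, however, now join neurons that also fire together in those $r$ maps.

We arrange for each bump to be supported in this way by $k=r+1$ maps, its own included, and for two maps to have at most $\lambda$ supporters in common. If fractions $s_A$ of the activity lie in single tiles of the maps $A$, the energy obeys

$$E\ge-\frac{Nwf}2\Big[\lambda+(k-\lambda)\sum_As_A^2+o(1)\Big],\tag{9}$$

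with equality for a bump. We prove a version of (9) that holds for every configuration, so no transition scenario is assumed. Every transition meets a state with $\sum_As_A^2\le1/2+o(1)$, which gives $\Delta\ge(k-\lambda-o(1))wf/4$. Hadamard designs maximize $k-\lambda$.

To keep the attractor continuous we replace sorting by winding. Each bin of map $\ell$ runs many times around the $r$ other rings, so that a distance $w/2$ in map $\ell$ corresponds to a distance $b$ in those maps. The best choice is $b=f/\sqrt2$. That no other homogeneous deformation does better follows from a bound on cuts of powers of paths, due to Antoniuk, Dudek and Ruciński [11].

These barriers govern the Metropolis exchange dynamics at temperature $T$. Starting from a bump, the probability of reaching a bump of another map within $t$ steps is at most

$$t\,\exp\big\{-N\big[\Delta/T-f\ln(e/f)\big]\big\}.\tag{10}$$

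For random maps, and for all the networks constructed here, the bumps are ground states up to $o(wfN)$. When $T\ln(1/f)\ll w$, the shortest mean transition time between bumps of different maps is then $\exp\{N(\Delta+o(wf))/T\}$. Consequently, in the regime (6) with $r\ge1$, place-field positions known only to a fixed fraction of the bump width do not determine even the order of magnitude of the transition exponent.

Several questions remain open. Our results are asymptotic and do not cover the values $f=0.1$, $w=0.05$ simulated in [5], higher dimensions, or a number of maps proportional to $N$. For two maps we have only the upper bounds. The upper bounds concern the barrier (2), measured from a bump, and do not exclude deeper traps of another shape in other networks. Finally, it would be interesting to know whether a local plasticity rule can produce the required displacements.

## Supplemental Material

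### I. Conventions and continuum limit

Asymptotic notation refers to the limit $N\to\infty$ followed by $f\to0$. Constants may depend on $L$ and $r$. Statements about sampled maps hold with probability tending to one as $N\to\infty$.

For any set $S$ of neurons let

$$G(S)=\frac1{wN^2}\sum_\ell\#\{\text{ordered pairs in }S\text{ that are neighbors in map }\ell\},$$

so that $E=-NwG/2$. Each neuron has at most $wN$ neighbors per map. Hence

$$|G(S)-G(S')|\le\frac{2L\,|S\triangle S'|}N,\qquad G(S\cup S')\ge G(S)+G(S')\ \text{ if }S\cap S'=\emptyset .\tag{S1}$$

Our examples are defined by random variables $X_1(\omega),\dots,X_L(\omega)$, each uniform on the ring. We draw $\omega_1,\dots,\omega_N$ independently and order the neurons in map $\ell$ by $X_\ell(\omega_i)$. Norms and scalar products are those of $L^2$ unless indicated.

Let $K_\ell$ be the operator that takes the conditional expectation given $X_\ell$ and then the moving average over a window of length $w$. It is a self-adjoint contraction. Put $K=\sum_\ell K_\ell$.

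By the law of large numbers and the Glivenko–Cantelli theorem, the empirical law of $(X_i^\ell)_\ell$ converges to the law of $(X_\ell)_\ell$. We can therefore couple $\omega$ with a uniformly chosen neuron $\iota$ so that $X_\iota^\ell-X_\ell(\omega)\to0$ in probability. To a set $S$ we attach the function $m(\omega)=\mathbb P(\iota\in S\mid\omega)$. Using two independent copies of the coupling we get, uniformly in $S$ as $N\to\infty$,

$$G(S)-\langle m,Km\rangle\to0,\qquad 0\le m\le1,\qquad \mathbb E\,m=|S|/N.\tag{S2}$$

An exchange changes $m$ by at most $2/N$ in $L^1$. If $S$ fills an arc $I$ of map $A$, then $m-\mathbf 1\{X_A\in I\}\to0$ in $L^1$, uniformly in $I$. We write $G(m)=\langle m,Km\rangle$.

### II. Random maps

Here the $X_\ell$ are independent. An arc of length $\alpha\le f$ receives from its own map a contribution to $G$ between $\alpha-w/4$ and $\alpha$. The lower value is exact for $\alpha\ge w/2$. Each other map contributes $\alpha^2$. Random maps are therefore homogeneous, and a bump has

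$$G=Lf^2+f(1-f)-w/4 .$$

By orthogonality, every configuration has $G\le\sum_\ell\|\mathbb E[m|X_\ell]\|^2\le Lf^2+f(1-f)$. So bumps are ground states up to $o(wfN)$.

Now activate the union of an arc of length $\alpha$ in one map and an arc of length $\beta$ in another, with $(1-\alpha)(1-\beta)=1-f$. Then

$$G\ge Lf^2+(1-f)^2\Big(\frac1{1-\alpha}+\frac1{1-\beta}-2\Big)-\frac w2 .$$

The bracket is at least $2(1-f)^{-1/2}-2$. As $\alpha$ goes from $f$ to $0$, $G$ therefore falls below its initial value by at most

$$(1-f)\big(1-\sqrt{1-f}\big)^2+w/4\le(f^2+w)/4 .$$

These sets have $fN+o(N)$ elements. By (S1), a fine discretization of the family gives a path with the same bound as $N\to\infty$. This proves (3).

### III. The two constructions

**Designs.** Let $r\ge1$ and $k=r+1$. We use sets $D_\ell\subset\{1,\dots,L\}$ of size $k$, with $\ell\in D_\ell$. Each map must lie in $k$ of the sets, and each pair of maps in at most $\lambda$, where $1\le\lambda<k$. We need three families.

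(a) Normalize a Hadamard matrix of order $L+1$ and delete its first row and column. The entries $-1$ define sets with $k=(L+1)/2$ and $\lambda=(L+1)/4$. By Hall's theorem they can be numbered so that $\ell\in D_\ell$.

(b) Take $D_\ell=\ell+D$ in $\mathbb Z_L$, where $D$ is a uniformly random subset, translated to contain $0$. The bounded-differences inequality and a union bound give a choice with $k=L/2+O(\sqrt{L\ln L})$ and $\lambda=L/4+O(\sqrt{L\ln L})$.

(c) Take $D_\ell=\ell+D$, where $0\in D$ and the nonzero differences of $D$ are distinct modulo $L$. Then $\lambda=1$. For $r=1$ and $L\ge3$ use $D=\{0,1\}$. For $L\ge8k^2$ use the Erdős–Turán set $\{2pj+(j^2\bmod p):0\le j\le r\}$, with $p$ a prime in $(k,2k]$. Its differences are distinct integers [12] of absolute value less than $4k^2$.

**Reference positions.** Let $q\le1/f$ be a power of two with $q\to\infty$. Divide the ring into *sectors* of $q$ tiles and choose a sector $z$ uniformly. Given $z$, let $x_1,\dots,x_L$ be independent and uniform in that sector. For $q=1/f$ these variables describe independent random maps. Let $u_1,\dots,u_L$ be further independent variables, uniform on $[0,1)$.

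Cut every tile into equal *bins* of length $\eta\ll f$. In both constructions $X_\ell$ is a function of $u_\ell$ and $(x_A)_{A\in D_\ell}$, and it lies in the same bin as $x_\ell$. Two bumps of different maps then share a fraction at most $f/q$ of all neurons in the limit, so the maps are decorrelated. If $q=1/f$ and $\eta\le\epsilon/2$, the sampled maps are an $\epsilon$-deformation of the random maps ordered by the $x_\ell$.

**Sorting.** Given the bin of $x_\ell$, the tiles of the $x_A$ with $A\in D_\ell\setminus\{\ell\}$ take $q^r$ equally likely joint values. Divide the bin into one arc of length $\Lambda=\eta q^{-r}$ for each value, and call these arcs *groups*. Put $X_\ell$ at distance $\Lambda u_\ell$ from the start of its group. We write $\kappa$ for the operator that averages a function on the ring over each tile.

We require $w\ll\Lambda$. For Result 1, take $\eta$ of order $\sqrt{wf}$ and let $q$ grow slowly enough. Under (6), take $q=1/f$ and $\eta$ of order $\delta\epsilon$. Here $1/\delta$ is an integer, and $\delta\to0$ so slowly that $w\ll\delta^r\epsilon f^r$.

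**Winding.** Assume (6), with $q,\eta,\delta$ as just chosen. Write $D_\ell\setminus\{\ell\}=\{A_1,\dots,A_r\}$. The differences $x_{A_j}-x_{A_1}$ modulo 1, for $j\ge2$, are independent, uniform, and independent of $x_{A_1}$. Round them to a grid of mesh $\delta f$. Divide each bin into groups of length $\Lambda=\eta(\delta f)^{r-1}$, one for each joint rounded value.

Let $M$ be the integer nearest to $\sqrt2f\Lambda/w$, so that $M\to\infty$. Put $X_\ell$ at distance

$$\frac\Lambda M\big(\lfloor Mu_\ell\rfloor+x_{A_1}\big)$$

from the start of its group. Now $\kappa$ denotes the moving average over $[-b,b]$, where

$$b=\frac{wM}{2\Lambda}=\big(1+o(1)\big)\frac f{\sqrt2}.$$

In both constructions $X_\ell$ is uniform and $\kappa$ is a self-adjoint contraction. The kernel of $\kappa$ lies between $0$ and $c/f$, with $c=1$ for sorting and $c=1/\sqrt2+o(1)$ for winding. Let $\Pi$ be the operator that averages over each bin.

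**Lemma 1.** *Uniformly over functions $\rho$ on the ring, with errors measured in $L^2$,*

$$K_\ell[\rho(x_A)]=\begin{cases}(\Pi\rho)(x_A)+o(\|\rho\|),&A=\ell,\\ (\kappa\rho)(x_A)+o(\|\rho\|),&A\in D_\ell\setminus\{\ell\}.\end{cases}$$

*For $A\notin D_\ell$ we have $\|K_\ell[\rho(x_A)]\|\le\|\mathbb E[\rho(x_A)|z]\|$.*

*Proof.* The last claim holds because $x_A$ and $X_\ell$ are then independent given $z$.

For $A\in D_\ell$, regard $F=\mathbb E[\rho(x_A)|X_\ell]$ as a function on ring $\ell$. It has $\|F\|\le\|\rho\|$. On each group, $F$ is either constant or periodic with $M$ periods, each longer than $w$. The part of $F$ within distance $w$ of the ends of the groups thus has squared norm at most $(2w/\Lambda)\|F\|^2$ or $(2/M)\|F\|^2$, respectively. Up to an error $o(\|\rho\|)$, we may therefore take the moving average as if each group were closed into a circle.

If $A=\ell$, or in the case of sorting, $F$ is constant on groups and already equals the claimed expression.

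For winding, $F$ is the mean of $\rho(x_{A_1}+d)$ over $d$ in the rounding interval of $x_A-x_{A_1}$, with $d=0$ if $A=A_1$. A window of length $w$ in the closed group is a window of length $2b$ in $x_{A_1}$. So the moving average replaces $\rho$ by $\kappa\rho$ in this mean. Given the differences, $x_A$ is uniform and $x_{A_1}+d$ is a translate of it by at most $\delta f$. Young's inequality gives

$$\|\kappa\rho(\cdot+t)-\kappa\rho\|\le(|t|/b)\,\|\rho\|,$$

which is $O(\delta)\|\rho\|$ for $|t|\le\delta f$. ∎

### IV. Lower bounds on the barrier

We use the orthogonal decomposition of Hoeffding and Efron–Stein [13]. The idea that a nearly Boolean function with most of its weight on the first level must single out one coordinate is familiar from the theorem of Friedgut, Kalai and Naor [14]. The sparse estimate that we need is proved directly.

Let $0\le m\le1$ and $\mathbb E\,m\le f$. Put

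$$\rho_A=\mathbb E[m|x_A],\qquad m_0=\mathbb E[m|z].$$

A sector has probability $qf$, so $m_0\le1/q$ and $\|m_0\|^2\le f/q=o(f)$. Also $\|\rho_A\|^2\le f$. Each map lies in $r$ sets other than its own, so Lemma 1 gives

$$K\rho_A=(\Pi+r\kappa)\rho_A+o(\sqrt f).\tag{S3}$$

For an arc $I$ of length at most $f$, the events $\{X_A\in I\}$ and $\{x_A\in I\}$ differ by probability at most $2\eta$. Applying (S3) to the indicator of the second one yields

$$G(\text{arc }I\text{ of any map})=|I|+r\langle\mathbf 1_I,\kappa\mathbf 1_I\rangle+o(f).\tag{S4}$$

For winding this depends only on $|I|$, so the maps are homogeneous. In particular,

$$G(\text{bump})=\begin{cases}kf+o(f)&\text{for sorting},\\ f+r(f-b/2)+o(f)&\text{for winding}.\end{cases}\tag{S5}$$

**Lemma 2.** *Let $\tau=q^{-1/3}$, $\tilde\rho_A=(\rho_A-\tau)_+$ and $s_A=\mathbb E\,\tilde\rho_A/f$. Uniformly in $m$, we have $\sum_As_A\le1+o(1)$ and*

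$$G(m)\le\lambda f+(k-\lambda)\sum_A\langle\tilde\rho_A,\kappa\tilde\rho_A\rangle+o(f)\le f\Big[\lambda+c\,(k-\lambda)\sum_As_A^2+o(1)\Big].\tag{S6}$$

*Proof.* Let $U_A=\{\rho_A>\tau\}$. Given $z$, these events are independent, and each has probability at most $m_0/\tau$. Hence $\mathbb P(U_A\cap U_B)\le\|m_0\|^2/\tau^2\le fq^{-1/3}$ for $A\neq B$. It follows that

$$f\sum_As_A\le\mathbb E\Big[m\sum_A\mathbf 1_{U_A}\Big]\le f+\sum_{A<B}\mathbb P(U_A\cap U_B)=f+o(f).$$

Write $m=v+m^\perp$ with $v=\sum_A\rho_A-(L-1)m_0$. Then $m^\perp$ is orthogonal to every function of a single $x_A$, and

$$\|m^\perp\|^2=\|m\|^2-\sum_A\|\rho_A\|^2+(L-1)\|m_0\|^2\le f-\sum_A\|\rho_A\|^2+o(f).$$

By (S3), $\langle m^\perp,Kv\rangle=o(f)$ and

$$\langle v,Kv\rangle=\langle m,Kv\rangle+o(f)=\sum_A\langle\rho_A,(\Pi+r\kappa)\rho_A\rangle+o(f).$$

Let $P_\ell$ be the conditional expectation given $z$, $u_\ell$ and $(x_A)_{A\in D_\ell}$. Since $K_\ell=P_\ell K_\ell P_\ell$ is a contraction,

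$$\langle m^\perp,Km^\perp\rangle\le\sum_\ell\|P_\ell m^\perp\|^2 .$$

Given $z$, expand $m^\perp$ into orthogonal components indexed by subsets of the independent variables $x_1,\dots,x_L,u_1,\dots,u_L$. The projection $P_\ell$ keeps a component if it conditions on all its variables, and removes it otherwise. Each nonzero component involves some $u_\ell$ or at least two of the $x_A$. It is kept by at most one projection in the first case, and by at most $\lambda$ in the second. Thus $\langle m^\perp,Km^\perp\rangle\le\lambda\|m^\perp\|^2$.

Adding the terms and using $\langle\rho_A,\Pi\rho_A\rangle\le\|\rho_A\|^2$, we get

$$G(m)\le\lambda f+\sum_A\Big[r\langle\rho_A,\kappa\rho_A\rangle-(\lambda-1)\|\rho_A\|^2\Big]+o(f).$$

Each bracket is at most $(k-\lambda)\langle\rho_A,\kappa\rho_A\rangle$, because $\kappa$ is a contraction. We may replace $\rho_A$ by $\tilde\rho_A$, since $\|\rho_A-\tilde\rho_A\|^2\le\tau f$. Finally, the bound on the kernel gives $\langle\tilde\rho_A,\kappa\tilde\rho_A\rangle\le cfs_A^2$. ∎

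**The barrier.** Consider any path from a bump of map $A$ to a bump of another map $B$. At the start $s_A=1-o(1)$. At the end $s_B=1-o(1)$, so $s_A=o(1)$. An exchange changes $s_A$ by at most $2/(fN)$. Some configuration on the path therefore has $s_A=1/2+o(1)$.

The other $s_C$ then add up to at most $1/2+o(1)$, so $\sum_Cs_C^2\le1/2+o(1)$. Comparing (S6) with (S5) gives, for sorting,

$$\Delta\ge\frac{wf}2\Big[k-\lambda-\frac{k-\lambda}2-o(1)\Big]=\big(k-\lambda-o(1)\big)\frac{wf}4 .$$

For winding with $\lambda=1$ it gives

$$\Delta\ge\frac{wf}2\,r\Big[1-\frac1{2\sqrt2}-\frac1{2\sqrt2}-o(1)\Big]=\big((2-\sqrt2)\,r-o(1)\big)\frac{wf}4 .$$

Designs (a) and (b) yield the lower bounds in Result 1. Design (c) yields those in Results 2 and 3. For $r=0$ the undeformed maps suffice.

**Ground states.** For sorting, (S6) gives $G\le kf+o(f)$ for all configurations, which matches (S5).

For winding, put $\varphi(\mu)=b^{-1}\int_0^\mu\min(b,t)\,dt$. Let $0\le\rho\le1$ have mass $\mu\le f$. By averaging, we can choose the origin of the ring so that $[0,b]$ carries mass at most $b\mu$. Then

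$$\langle\rho,\kappa\rho\rangle=\frac1b\int_0^1\rho(x)\Big(\int_x^{x+b}\rho\Big)dx\le\frac1b\int_0^1\rho(x)\Big[\min\Big(b,\int_x^1\rho\Big)+b\mu\Big]dx=\varphi(\mu)+\mu^2 .$$

The function $\varphi$ is increasing, 1-Lipschitz and convex, with $\varphi(0)=0$. It is therefore superadditive, and (S6) gives $G\le f+r\varphi(f)+o(f)$. Since $\varphi(f)=f-b/2$, this again matches (S5).

### V. Upper bounds on the barrier

We now work directly with $N$ neurons. A bar denotes the average over the $(1+o(1))LwN^2$ triples $(\ell,i,j)$ in which $i$ and $j$ are neighbors in map $\ell$. Let $n=n(i,j)$ be the number of maps in which $i$ and $j$ share a tile. There are $L/f$ bumps, and counting triples shows that the mean of $G$ over them is $f\,\overline n+o(f)$.

**Paths.** Let $a,a'$ be bumps that share $o(fN)$ neurons. Order the neurons of each, and write $a_t$ and $a'_t$ for the first $\lfloor tfN\rfloor$ of them. Keep $a\cap a'$ active. Silence the rest of $a$ in reverse order while activating the rest of $a'$ in order. By (S1), after $tfN$ exchanges,

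$$G\ge G(a_{1-t})+G(a'_t)-o(f).\tag{S7}$$

**Lemma 3.** *Let the maps be decorrelated, and let every bump $a$ be partitioned into pieces of size uniformly $o(fN)$. Let $G_{\rm out}(a)$ be the part of $G(a)$ due to pairs lying in different pieces. Then*

$$\Delta\le\frac w4\,\operatorname*{mean}_aG_{\rm out}(a)+o(wf).$$

*Proof.* Give the pieces of $a$ independent uniform labels in $[0,1]$. Let $S_t$ be the union of the pieces with label at most $t$. Then

$$\mathbb E|S_t|=tfN,\qquad\mathbb E\,G(S_t)=tG(a)-t(1-t)G_{\rm out}(a).$$

By (S1) and the Efron–Stein inequality [13], both $|S_t|/N$ and $G(S_t)$ have variance $O\big(\sum_{\rm pieces}(|\text{piece}|/N)^2\big)=o(f^2)$. Apply Chebyshev's inequality on a grid of values of $t$ whose mesh tends to zero slowly, and use monotonicity in $t$ between grid points. We obtain an ordering of $a$ such that

$$G(a_t)\ge tG(a)-\tfrac14G_{\rm out}(a)-o(f)\quad\text{for all }t.$$

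For bumps $a,a'$ of different maps, (S7) then gives a path on which

$$G\ge\min\{G(a),G(a')\}-\tfrac14\big(G_{\rm out}(a)+G_{\rm out}(a')\big)-o(f).$$

Run this path from the endpoint with the smaller $G$, multiply by $w/2$, and average over $a,a'$. ∎

**Proof of (4).** Fix $j\in\{1,\dots,L-1\}$. Cut each bump of map $A$ into pieces by the tiles of map $A+j$ modulo $L$. Decorrelation makes the pieces small.

A triple contributes to $G_{\rm out}$ when its two neurons share a tile in map $A$ but not in map $A+j$. This happens for $n(L-n)$ choices of $(A,j)$. The mean of $G_{\rm out}$ over bumps and over $j$ is therefore

$$\frac{f\,\overline{n(L-n)}}{L-1}+o(f).$$

Since $n(L-n)\le\lfloor L^2/4\rfloor$, Lemma 3 applied with the best $j$ gives (4). This completes Result 1.

From now on assume (6), and consider any $\epsilon$-deformation of random maps. The neurons of a tile originally lay in an arc of length at most $3f$. Two bumps of different maps thus share $O(f^2N)$ neurons, so the maps are decorrelated.

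Let $\theta\to0$ so slowly that $\epsilon f^{r+1}\ll\theta^{r+1}w$. Fix a map $\ell$. We say that neuron $i$ is *tied* to a map $A\ne\ell$ if at least $\theta wN$ of its neighbors in map $\ell$ lie within distance $f$ of it in map $A$. Let $V_{\ell A}$ be the set of such neurons.

**Lemma 4.** *Uniformly over all $\epsilon$-deformations, $\sum_{A\ne\ell}|V_{\ell A}|\le(r+o(1))N$.*

*Proof.* Cut ring $\ell$ into $\lceil1/w\rceil$ equal arcs and fix one of them, $W$. The neighbors of its neurons form a set $W^+$ of at most $2wN+O(1)$ neurons.

Call a tile of map $A$ *heavy* if, together with its two adjacent tiles, it contains at least $\theta wN$ neurons of $W^+$. Each map has $O(1/\theta)$ heavy tiles. A neuron of $W$ that is tied to $A$ lies in a heavy tile of $A$.

Consider the neurons that lie in $W$ and in prescribed tiles of $r+1$ other maps. Their original positions lie in a box of volume at most $(w+2\epsilon)(3f)^{r+1}$. These boxes do not depend on the deformation, and their number does not depend on $N$. By the law of large numbers, each contains $O(\epsilon f^{r+1}N)$ neurons.

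Summing over heavy tiles and over $W$, the number of neurons tied to more than $r$ maps is

$$O\big(\theta^{-r-1}\epsilon f^{r+1}N/w\big)=o(N).\qquad∎$$

**Proof of the upper bound in (7).** Consider a triple $(\ell,i,j)$. Map $\ell$ adds at most 1 to $n$. The maps to which $i$ is tied add at most $r+o(1)$ on average, by Lemma 4. The remaining maps add $O(\theta)$ on average. Hence $\overline n\le r+1+o(1)$.

Cut each bump into arcs of its own map, of length of order $\sqrt{wf}$. The pairs that are neighbors in that map and lie in the same arc contribute $f-o(f)$ to $G$. The mean of $G_{\rm out}$ is thus at most $f(\overline n-1)+o(f)\le rf+o(f)$. Lemma 3 completes Result 2.

For Result 3 we need a bound on cuts. The $h$-th power of a path joins all pairs of vertices at distance at most $h$.

**Lemma 5.** *For $h\ge2$, any two-coloring of the $h$-th power of a path on $\nu$ vertices has at most $(2-\sqrt2)h\nu+\nu+2h^2$ bichromatic edges.*

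*Proof.* Lemma 2.2 of [11] implies that, if no $h+1$ consecutive vertices have the same color, the number of monochromatic edges is at least

$$\big(\sqrt{2h^2+2h}-h-1\big)\nu-2h^2 .$$

There are at most $h\nu$ edges in all. It is therefore enough to show that a coloring with the most bichromatic edges has no such run.

Suppose it has one. Split the run in the middle and reverse all colors to the right of the split. Only the edges across the split change status, and there are at most $h(h+1)/2$ of them. At least $\lfloor(h+1)^2/4\rfloor>h(h+1)/4$ of these lie within the run and were monochromatic. So the number of bichromatic edges increases, a contradiction. ∎

**Proof of the upper bound in (8).** Let $d_A$ be the distance between $i$ and $j$ in map $A$. Averaged over maps and positions, a block of $tfN$ consecutive neurons has $G=\gamma(t)+o(f)$, where

$$\gamma(t)=\sum_A\overline{(tf-d_A)_+}\,.$$

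By homogeneity every such block has this value, up to $o(f)$. Order each bump along its ring. Then (S7) gives

$$\Delta\le\frac w2\max_t\big[\gamma(1)-\gamma(t)-\gamma(1-t)\big]+o(wf)\le\frac w2\sum_A\overline{\psi(d_A)}+o(wf).\tag{S8}$$

Here $\psi(d)=\min\{d,(f-d)_+\}$, and we have used

$$(f-d)_+-(tf-d)_+-\big((1-t)f-d\big)_+\le\psi(d).$$

Fix $\ell$, and average over the $hN$ pairs of neighbors in map $\ell$, where $h=\lfloor wN/2\rfloor$. The term $A=\ell$ is at most $w/2=o(f)$.

Let $A\ne\ell$. The function $\psi$ is at most $f/2$ and vanishes beyond $f$. The pairs with an end outside $V_{\ell A}$ therefore contribute $O(\theta f)$.

For the other pairs, color ring $A$ with alternating arcs of length $f/2$, shifted uniformly at random. Two points at distance $d\le f$ receive different colors with probability $2\psi(d)/f$.

Open ring $\ell$ at one point, which discards at most $h^2$ pairs, and list $V_{\ell A}$ in the order of map $\ell$. Deleting the other neurons can only bring those of $V_{\ell A}$ closer in this list. The remaining pairs of neighbors are thus edges of the $h$-th power of a path on $V_{\ell A}$. Apply Lemma 5 for every shift. The average of $\psi(d_A)$ is then at most

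$$\frac f2\,\frac{(2-\sqrt2)h|V_{\ell A}|+N+3h^2}{hN}+o(f)=\frac f2\,(2-\sqrt2)\,\frac{|V_{\ell A}|}N+o(f).$$

Sum over $A$ using Lemma 4, average over $\ell$, and insert the result in (S8). This gives $\Delta\le\big((2-\sqrt2)r+o(1)\big)wf/4$ and completes Result 3.

### VI. Transition times

At each step the dynamics proposes a uniformly chosen exchange and accepts it with the Metropolis probability. It is reversible for the Gibbs measure $\pi$ on the $\mathcal N=\binom N{fN}\le(e/f)^{fN}$ configurations.

Starting from a bump $a$, the probability of being at $\sigma$ at a given time is at most $\pi(\sigma)/\pi(a)$. A transition must visit a configuration with $E[\sigma]\ge E[a]+N\Delta$. A union bound over times and configurations gives (10).

Conversely, take a self-avoiding path from $a$ to $a'$ that realizes (2). Each of its at most $\mathcal N$ edges has stationary flow at least

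$$N^{-2}\,\mathcal N^{-1}\,e^{-(E[a]+N\Delta-E_{\min})/T}.$$

By the commute-time identity [15], the mean time to reach $a'$ from $a$ is at most the sum of the inverse flows along the path. By Sections II and IV, $E[a]-E_{\min}=o(wfN)$ for random maps and for our constructions. If $T\ln(1/f)\ll w$, then also $T\ln\mathcal N=o(wfN)$. Together with (10), this shows that the shortest mean transition time is $\exp\{N(\Delta+o(wf))/T\}$.

---

[1] R.U. Muller, J.L. Kubie, *J. Neurosci.* **7**, 1951 (1987).

[2] A. Samsonovich, B.L. McNaughton, *J. Neurosci.* **17**, 5900 (1997).

[3] F.P. Battaglia, A. Treves, *Phys. Rev. E* **58**, 7738 (1998).

[4] K. Jezek *et al.*, *Nature* **478**, 246 (2011).

[5] R. Monasson, S. Rosay, *Transitions between spatial attractors in place-cell networks*, arXiv:1507.05725 (2015).

[6] R. Monasson, S. Rosay, *Phys. Rev. E* **87**, 062813 (2013); **89**, 032803 (2014).

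[7] M. Shkolnikov, *Metastability in the generalized Hopfield model with finitely many patterns*, arXiv:0903.3050 (2009).

[8] S. Romani, M. Tsodyks, *PLoS Comput. Biol.* **6**, e1000869 (2010).

[9] A. Battista, R. Monasson, *Phys. Rev. Lett.* **124**, 048302 (2020).

[10] H. Agmon, Y. Burak, *Simultaneous embedding of multiple attractor manifolds in a recurrent neural network using constrained gradient optimization*, NeurIPS (2023).

[11] S. Antoniuk, A. Dudek, A. Ruciński, *Powers of Hamiltonian cycles in randomly augmented Dirac graphs – the complete collection*, arXiv:2204.10738 (2022).

[12] P. Erdős, P. Turán, *J. London Math. Soc.* **16**, 212 (1941).

[13] B. Efron, C. Stein, *Ann. Statist.* **9**, 586 (1981).

[14] E. Friedgut, G. Kalai, A. Naor, *Adv. Appl. Math.* **29**, 427 (2002).

[15] D.A. Levin, Y. Peres, *Markov Chains and Mixing Times*, 2nd ed., AMS (2017), Chap. 10.
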